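# Analysis of Local Empirical Bayes in CP Tensor Factorization: When Does It Discard Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical MAP and empirical partially Bayesian (PB) learning are inexpensive substitutes for empirical variational Bayesian (VB) learning. In matrix factorization, they prune much as empirical VB does if each component is kept exactly when it has a non-trivial local solution. In this paper, we analyze this rule in fully-observed CP factorization of order $N\ge3$, with Gaussian noise and sides proportional to $M\to\infty$. We find an all-or-nothing transition at an explicit value of the assumed noise variance. Above it, a strong, well-conditioned signal of fixed rank admits an estimator that obeys the rule and has the true rank. Below it, for any signal of rank $o(M^{N-1})$, every estimator that obeys the rule either prunes nothing, or keeps at least order $M^{N-1}$ components and has error comparable to that of the raw data. The true noise variance lies on the failing side for the local solutions of VB, PB and MAP, with a possible exception for MAP on very elongated third-order tensors. The proof rests on the exact asymptotics of the nuclear norm of a Gaussian tensor, which we derive.

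## 1 INTRODUCTION

Automatic relevance determination (ARD) (Neal, 1996) selects the size of a model by estimating prior variances and removing the components whose variances vanish. It is widely used to select the rank of a tensor, in combination with MAP estimation (Mørup and Hansen, 2009) or VB learning (Zhao et al., 2015). For fully-observed matrices, the global solution of empirical VB has a rank recovery guarantee (Nakajima et al., 2012).

The free energies of empirical MAP and empirical PB are unbounded below. Nakajima and Sugiyama (2014) explained why these methods are nevertheless useful for matrices. A component has a non-trivial *local* minimum exactly when its singular value exceeds a threshold, and this threshold is comparable to the largest singular value of the noise. They defined local empirical estimators by keeping the components that have such a minimum. They also asked whether tensor factorization differs essentially from matrix factorization, and their experiments suggested that it does not.

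This paper shows that there is an essential difference. We study fully-observed CP factorization of order $N\ge 3$ with Gaussian noise, a posterior that factorizes over components, and sides that grow proportionally. Let $M$ be the sum of the sides and $D$ their product. We derive the truncation threshold $\tau$ of each method and compare it with a quantity $\Lambda$ that gives the spectral norm of the noise. Let $\sigma^2$ and $\sigma_*^2$ be the assumed and the true noise variances. Our main result, Theorem 4, shows that the limit $\rho$ of $\sigma\tau/(\sigma_*\Lambda)$ decides the outcome.

- If $\rho<1$, every local estimator that prunes even one component has squared error at least $((1-\rho)^2-o(1))\sigma_*^2D$. If the true rank is $o(D/M)$, it also keeps at least order $D/M$ components, which is the order of the rank of a generic tensor.
- If $\rho>1$ and the signal is strong, well-conditioned and of fixed rank $H^*$, some local estimator has rank $H^*$ and squared error $(H^*+o(1))\sigma_*^2M$.

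With the correct noise variance, $\rho<1$ for local empirical VB and PB. The same holds for MAP, unless $N=3$ and one side exceeds 33 times the sum of the other two. For PB and MAP, under the same proviso, the spurious solutions are also easy to reach: while the number of components is below a small multiple of $M$, every locally optimal rank-one fit to the residual yields one (Theorem 5).

Comparing $\tau$ with the spectral norm produces only one spurious component. To go further, one needs to know how much of the noise lies above the threshold. For matrices this is answered by the law of Marčenko and Pastur (1967), but tensors have no singular value decomposition. We prove that the product of the spectral and the nuclear norms of a Gaussian tensor is asymptotic to its squared Frobenius norm (Theorem 3). In this sense, all of the noise lies at the edge of the spectrum.

The spectral norm itself is a spin glass ground state energy. It was computed under a convergence assumption by Subag (2023), bounded above by Dartois and McKenna (2024), and determined for equal sides by Bates and Sohn (2025); see also Stojnic (2025). The order of the nuclear norm follows by duality from bounds such as that of Tomioka and Suzuki (2014), but we know of no published determination of its constant. The constant is what makes the transition sharp.

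## 2 BACKGROUND

In this section, we define the model and the estimators, and collect earlier results.

### 2.1 Probabilistic CP Factorization

Let $M_1\ge\dots\ge M_N$, $M=\sum_iM_i$ and $D=\prod_iM_i$. We observe

$$V=U^*+\sigma_*W\in\mathbb R^{M_1\times\dots\times M_N},$$

where $W$ has independent standard Gaussian entries and $U^*$ has CP rank $H^*$. The model is

$$p(V|\{a_{hi}\})\propto\exp\Big(-\frac1{2\sigma^2}\Big\|V-\sum_{h=1}^Ha_{h1}\otimes\dots\otimes a_{hN}\Big\|^2\Big),\qquad a_{hi}\sim\mathcal N(0,c_h^2I_{M_i}),$$

where $\|\cdot\|$ is the Frobenius norm. As in Nakajima and Sugiyama (2014) and Zhao et al. (2015), the modes share the prior variance $c_h^2$.

Throughout, $x=u_1\otimes\dots\otimes u_N$ denotes a product of unit vectors. The spectral norm is $\|T\|_{\rm sp}=\max_x\langle T,x\rangle$. Its dual is the nuclear norm $\|\cdot\|_*$, whose unit ball is the convex hull of the tensors $x$. Splitting $T$ into its $D/M_1$ mode-1 fibers gives

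$$\|T\|_*\le\sqrt{D/M_1}\,\|T\|,\qquad \|T\|\le\sqrt{D/M_1}\,\|T\|_{\rm sp}.\tag{1}$$

In the *large-scale limit*, $N$ is fixed, $M\to\infty$, and $M_i/M\to\alpha_i>0$. We write "whp" for "with probability tending to one". The letters $c,C$ denote positive constants independent of $M$.

### 2.2 Free Energy and Local Empirical Estimators

Fix a set $S$ of modes. The trial distribution is independent over $(h,i)$. Its factor is $\mathcal N(\widehat a_{hi},v_{hi}I)$ for $i\in S$, and a point mass at $\widehat a_{hi}$, with $v_{hi}=0$, otherwise. MAP is the case $S=\emptyset$, PB is $S=\{1\}$, and VB is $S=\{1,\dots,N\}$.

Put $T_h=\bigotimes_i\widehat a_{hi}$, $\widehat U=\sum_hT_h$ and $b_{hi}=\|\widehat a_{hi}\|^2+M_iv_{hi}$. Up to constants, including the entropy of the point masses, the free energy is given by

$$2F=\frac{\|V-\widehat U\|^2}{\sigma^2}+\sum_h\Big(\frac{\prod_ib_{hi}-\|T_h\|^2}{\sigma^2}+M\log c_h^2+\sum_i\frac{b_{hi}}{c_h^2}-\sum_{i\in S}M_i\log v_{hi}\Big).\tag{2}$$

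Let $F_h$ be $F$ as a function of the variables of component $h$, including $c_h$. Up to a constant, it depends on the other components only through $V_h=V-\sum_{k\ne h}T_k$. A local minimum of $F_h$ is *non-trivial* if $T_h\neq0$.

**Definition 1** *A tuple $(T_1,\dots,T_H)$ is a local empirical estimator if, for every $h$, the component $T_h$ comes from a non-trivial local minimum of $F_h$ when one exists, and $T_h=0$ otherwise. We write $\widehat H$ for the number of non-zero components and $R=V-\widehat U$ for the residual.*

This is the rule of Nakajima and Sugiyama (2014, Section 3.2), imposed on each component given the others.

### 2.3 Earlier Results

**Proposition 1** *(Nakajima and Sugiyama, 2014) For $N=2$, the truncation thresholds of local empirical MAP and PB are, respectively,*

$$\sigma\sqrt{2M}\qquad\text{and}\qquad\sigma\sqrt{M+\sqrt{2M_1M_2+M_2^2}}.$$

For tensors, the role of the Marčenko–Pastur upper limit $\sqrt{M_1}+\sqrt{M_2}$ is played by $\Lambda$, where

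$$\Lambda^2=\inf_{z\in(0,\infty)^N}A(z)B(z),\qquad A(z)=1+\sum_i\frac1{z_i},\qquad B(z)=\sum_iM_i\log(1+z_i).\tag{3}$$

Since $(1+1/z)\log(1+z)\ge1$, we have $\Lambda^2\ge M$. Taking $z_i=s/\sqrt{M_i}$ with $s\to0$ gives $\Lambda\le\sum_i\sqrt{M_i}$.

**Proposition 2** *(after Stojnic, 2025) $\mathbb E\|W\|_{\rm sp}\le\Lambda$.*

(Proof) We recall the argument. Let $\xi\in\mathbb R$ and $g_i\in\mathbb R^{M_i}$ be standard Gaussian, and independent of each other and of $W$. The processes $\langle W,x\rangle+\sqrt{N-1}\,\xi$ and $\sum_i\langle g_i,u_i\rangle$ have equal variances. The first has larger covariances, because $\prod_iq_i+N-1\ge\sum_iq_i$ on $[-1,1]^N$, as one checks at the vertices. For $s>0$, Slepian's inequality gives

$$e^{s^2(N-1)/2}\,\mathbb Ee^{s\|W\|_{\rm sp}}\le\prod_i\mathbb Ee^{s\|g_i\|}\le\prod_ie^{s^2(1+1/z_i)/2}(1+z_i)^{M_i/2}.$$

The last step uses $2s\|g_i\|\le s^2(1+1/z_i)+z_i\|g_i\|^2/(1+z_i)$. By Jensen's inequality, $2s\,\mathbb E\|W\|_{\rm sp}\le s^2A+B$. Optimizing $s$ and $z$ completes the proof. □

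**Proposition 3** *(Warren, 1968; in this form, Goldberg and Jerrum, 1995) If $m\ge d$, then $m$ real polynomials of degree at most $N$ in $d$ variables take at most $(8eNm/d)^d$ sign patterns in $\{-1,0,1\}^m$.*

We also use Gaussian concentration: a $K$-Lipschitz function of $W$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2K^2)}$.

## 3 THEORETICAL ANALYSIS

We first compute the truncation thresholds and compare them with $\Lambda$. We then analyze the noise tensor and prove the phase transition.

### 3.1 Analytic Form of Local Solutions

Define

$$\mu=\frac1N\sum_{i\notin S}M_i,\qquad G(w)=\frac{w^2}{w-\mu}\prod_{i\in S}\Big(1+\frac{M_i}w\Big),\qquad\tau^2=\min_{w>\mu}G(w).$$

The function $\log G$ is strictly convex in $\log w$ and diverges at both ends of its domain. It therefore has a unique minimizer $w_0$. The three thresholds are

$$\tau^{\rm MAP}=2\sqrt{M/N},\qquad\tau^{\rm PB}=\sqrt\mu+\sqrt{\mu+M_1},\qquad(\tau^{\rm VB})^2=\min_{w>0}w\prod_i\Big(1+\frac{M_i}w\Big),$$

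where $\mu=(M-M_1)/N$ for PB. For $N=2$, the first two agree with Proposition 1.

**Theorem 1** *Let $N\ge2$. The non-trivial local minima of $F_h$ correspond exactly to the local maximizers $x$ of $\langle V_h,x\rangle$ whose value $\gamma$ exceeds $\sigma\tau$. They are given by $T_h=(\sigma^2w/\gamma)x$, where $w>w_0$ solves $G(w)=\gamma^2/\sigma^2$.*

*A local empirical estimator exists for every $V$ and $H$. Every such estimator satisfies*

$$\langle R,\widehat U\rangle\ge\sigma^2\widehat HM_N/N,\tag{4}$$

$$\|R\|_{\rm sp}\le\sigma\tau\quad\text{if }\widehat H<H.\tag{5}$$

(Proof) Rescale so that $\sigma=1$, and drop the index $h$ from the variables. Put

$$y^2=\prod_ib_i,\qquad p_i=\|\widehat a_i\|^2/b_i,\qquad\beta_i=b_i/c^2.$$

Then $T_h=tx$ with $t=y\prod_{i\in S}\sqrt{p_i}$. Up to a constant,

$$2F_h=\Big[y^2+2\mu\log y-\sum_{i\in S}M_i\log(1-p_i)\Big]-2t\langle V_h,x\rangle+\sum_i\big(\beta_i-(\mu+M_i1_{i\in S})\log\beta_i\big).$$

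The last sum decouples and has a unique local minimum. The bracket is strictly convex in $(\log y,\log p_i)$, and fixing $t$ is a linear constraint on these variables. With Lagrange multiplier $2w$, its constrained minimum $\Phi(t)$ is attained at

$$y^2=w-\mu,\qquad p_i=\frac w{w+M_i}\ \ (i\in S),\qquad t^2=(w-\mu)\prod_{i\in S}\frac{w}{w+M_i}.$$

The map $w\mapsto t$ is an increasing bijection from $(\mu,\infty)$ to $(0,\infty)$, and $\Phi'(t)=2w/t=2\sqrt{G(w)}$. Thus $\Phi'/2$ decreases to $\tau$, reached at $t_0=t(w_0)$, and then increases to infinity. The local minima of $\Phi(t)-2t\langle V_h,x\rangle$ with $t>0$ are therefore those stated. In particular, one exists if and only if $\|V_h\|_{\rm sp}>\tau$. A pruned component has $V_h=R$, which proves (5).

Next we show that

$$M_N/N\le w-t^2\le M\qquad(w\ge w_0).\tag{6}$$

The upper bound follows from $w-t^2=\mu+(w-\mu)(1-\prod_{i\in S}p_i)\le\mu+\sum_{i\in S}M_i$. If $\mu>0$, then $w-t^2\ge\mu\ge M_N/N$. If $\mu=0$, stationarity of $G$ reads $\sum_iM_i/(w_0+M_i)=1$, so $w_0\ge M-M_1$. In that case,

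$$w-t^2\ge\frac{wM_1}{w+M_1}\ge\frac{M_1(M-M_1)}M\ge\frac{M_N}N.$$

Each non-zero component satisfies $\langle R,T_h\rangle=t(\gamma-t)=w-t^2$. Summing gives (4).

For existence, let $\widetilde\Phi$ equal $\Phi$ on $[t_0,\infty)$, extended linearly with slope $2\tau$ to $[0,t_0]$. Consider

$$\Big\|V-\sum_hT_h\Big\|^2+\sum_h\big(\widetilde\Phi(\|T_h\|)-\|T_h\|^2\big)\tag{7}$$

over tensors $T_h$ of rank at most one. The derivative of $\Phi(t)-t^2$ is $2(w-t^2)/t$, so (6) shows that (7) is coercive. Take a global minimizer with the fewest non-zero components. If $\|V_h\|_{\rm sp}\le\tau$, zero is optimal for component $h$, so $T_h=0$. Otherwise $\|T_h\|>t_0$, and $T_h$ is a non-trivial local minimum of $F_h$. □

The VB free energy of a component is bounded below, with $\Phi(0+)=0$. Minimizing over $y$ and putting $p_i=z_i/(1+z_i)$ shows that some non-trivial solution beats the trivial one exactly when $\|V_h\|_{\rm sp}>\sigma\tau^{\rm global}$, where

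$$(\tau^{\rm global})^2=\inf_{z\in(0,\infty)^N}B(z)\prod_i\Big(1+\frac1{z_i}\Big).\tag{8}$$

### 3.2 Position of the Thresholds

Put $\Gamma=\sqrt{M_1}+\sqrt{M-M_1}$. For MAP, we use the condition

$$N\ge4\quad\text{or}\quad M_1\le33(M_2+M_3).\tag{9}$$

**Theorem 2** *For $N\ge3$ and all positive real $M_1\ge\dots\ge M_N$,*

$$\tau^{\rm VB}<\Lambda<\tau^{\rm global},\qquad\tau^{\rm PB}<\Gamma<\Lambda.$$

*Under (9), also $\tau^{\rm MAP}<\Gamma$.*

(Proof) The objective in (8) diverges at the boundary of its domain and is strictly larger than $AB$. Hence $\Lambda<\tau^{\rm global}$.

The infimum in (3) is attained. Indeed, $AB$ diverges if some $z_i\to\infty$, or if some $z_i\to0$ while another coordinate stays away from zero. If all $z_i\to0$, its lower limit is at least $(\sum_i\sqrt{M_i})^2$ by the Cauchy–Schwarz inequality. On the other hand, $z_i=s/\sqrt{M_i}$ gives

$$AB=\Big(\sum_i\sqrt{M_i}\Big)^2-\Big(\frac N2-1\Big)s\sum_i\sqrt{M_i}+O(s^2),$$

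which is smaller for small $s>0$.

At a minimizer, put $r_i=1/z_i$ and $\kappa=B/A$. Stationarity gives

$$M_i=\kappa r_i(1+r_i),\qquad\Lambda=\sqrt\kappa\,A=\sqrt\kappa\Big(1+\sum_ir_i\Big).$$

Hence $\sqrt{M_1}<\sqrt\kappa(r_1+\frac12)$ and $\sqrt{M-M_1}<\sqrt\kappa(\sum_{i\ge2}r_i+\frac12)$. Adding these gives $\Gamma<\Lambda$.

For VB, let $p_i=1-r_i/A$. Since $N\ge3$, we have $\prod_{j\ne i}p_j>1-\sum_{j\ne i}r_j/A=(1+r_i)/A$. Therefore

$$\gamma^2\prod_{j\ne i}p_j>\frac{M_i}{1-p_i}\qquad\text{for all }i$$

holds at $\gamma=\Lambda$, and thus at some $\gamma<\Lambda$. With $w=\gamma^2\prod_jp_j$, it says that $1+M_i/w<1/p_i$. So $G(w)<\gamma^2$, and $\tau^{\rm VB}<\Lambda$.

For PB, $\mu\le M_1$ gives $\tau^{\rm PB}\le\sqrt{M_1}+\frac32\sqrt\mu<\sqrt{M_1}+\sqrt{N\mu}=\Gamma$.

For MAP with $N\ge4$, we have $\tau^{\rm MAP}\le\sqrt M<\Gamma$. For $N=3$, the inequality $\tau^{\rm MAP}<\Gamma$ is equivalent to $1+s<6\sqrt s$ with $s=M_1/(M_2+M_3)$. This holds for $\frac12\le s\le33$. □

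Table 1 shows the values for equal sides. For matrices, the local thresholds are at or near the noise edge $\Lambda$. For tensors, only the global VB threshold stays above it.

**Table 1:** Thresholds for equal sides, in units of $\sqrt{M_1}$.

| $N$ | $\tau^{\rm MAP}$ | $\tau^{\rm PB}$ | $\tau^{\rm VB}$ | $\Lambda$ | $\tau^{\rm global}$ |
|---|---|---|---|---|---|
| 2 | 2 | 1.93 | 2 | 2 | 2.22 |
| 3 | 2 | 2.11 | 2.60 | 2.87 | 3.04 |
| 4 | 2 | 2.19 | 3.08 | 3.59 | 3.75 |

### 3.3 Nuclear Norm of the Noise

Every tensor satisfies $\|T\|^2\le\|T\|_{\rm sp}\|T\|_*$. For a matrix, equality means that all non-zero singular values coincide. For a large square Gaussian matrix, the two sides differ by the factor $16/(3\pi)\approx1.70$. This gap disappears for tensors.

**Theorem 3** *Let $N\ge3$. In the large-scale limit,*

$$\frac{\Lambda\|W\|_*}{D}\to1\qquad\text{and}\qquad\frac{\|W\|_{\rm sp}\|W\|_*}{\|W\|^2}\to1\qquad\text{in probability.}$$

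The idea is to reconstruct $W$ as a weighted average of rank-one tensors that nearly attain its spectral norm. The weights favor points where $\langle W,x\rangle$ is large and its gradient is small. They are a smooth version of the conditioning in the second moment method for critical points (Subag, 2017). Huang and Sellke (2023) showed that single-species spherical models without external field have exponentially many nearly orthogonal near-maximizers. Here we need to identify the average of the near-maximizers.

For $x=u_1\otimes\dots\otimes u_N$, let $\mathcal T_x$ be the tangent space, spanned by the tensors obtained from $x$ by replacing one factor. Its dimension is $M-N+1$. Fix $\theta\in(\alpha_1,1)$ and put $\lambda=\theta\Lambda$. Let $L_x(W)$ be the density ratio of $\mathcal N(\lambda x,(1-\theta)I)$ to $\mathcal N(0,I)$ on $\mathcal T_x$, evaluated at the projection of $W$.

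For two points $x,x'$, put

$$q_i=\langle u_i,u_i'\rangle,\quad s_i=\sqrt{1-q_i^2},\quad Q=\prod_kq_k,\quad Q_i=\prod_{k\ne i}q_k,\quad Q_{ij}=\prod_{k\ne i,j}q_k.$$

Since we will integrate over $q$, we may assume that $0<|q_i|<1$. Define a symmetric matrix $\Xi$, indexed by $0,\dots,N$, by

$$\Xi_{00}=Q,\qquad\Xi_{0i}=s_iQ_i,\qquad\Xi_{ii}=-Q,\qquad\Xi_{ij}=s_is_jQ_{ij}\quad(i\ne j,\ i,j\ge1).$$

Finally, let $\eta(q)=1-[(I+\theta\Xi)^{-1}]_{00}$.

**Lemma 1** *The operator norm of $\Xi$ is at most one, and*

$$\mathcal K(q):=\mathbb E[L_xL_{x'}]=\det(I-\theta^2\Xi^2)^{-1/2}\prod_i(1-\theta^2Q_i^2)^{-(M_i-2)/2}\;e^{\theta\Lambda^2\eta(q)}.$$

(Proof) Let $e_i=(u_i'-q_iu_i)/s_i$ and $e_i'=(u_i-q_iu_i')/s_i$. These unit vectors satisfy $\langle e_i,u_i'\rangle=\langle u_i,e_i'\rangle=s_i$ and $\langle e_i,e_i'\rangle=-q_i$.

An orthonormal basis of $\mathcal T_x$ consists of $x$ and the tensors obtained by replacing one $u_i$ either with $e_i$, or with a member of an orthonormal basis of $\{u_i,u_i'\}^\perp$. Use the corresponding basis for $\mathcal T_{x'}$. The matrix of inner products between the two bases is $\Xi\oplus\bigoplus_iQ_iI_{M_i-2}$. This proves the norm bound.

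Diagonalizing $\Xi$ by the same rotation in both spaces splits the two projections of $W$ into independent pairs $(\xi,\xi')$ of standard Gaussians. Let $l_m$ be the density ratio of $\mathcal N(m,1-\theta)$ to $\mathcal N(0,1)$. For a pair with correlation $r$, a Gaussian integral gives

$$\mathbb E[l_m(\xi)l_m(\xi')]=(1-\theta^2r^2)^{-1/2}\exp\frac{m^2r}{1+\theta r}.$$

In the product over all pairs, the exponents add up to $\lambda^2[\Xi(I+\theta\Xi)^{-1}]_{00}=\theta\Lambda^2\eta$. □

The next lemma connects this kernel with the variational formula (3).

**Lemma 2** *Define $z_i$ and $\ell_i$ by $1+z_i=e^{\ell_i}=(1-\theta^2Q_i^2)/(1-q_i^2)$. Then $2\eta\le\min_i\ell_i$. If all $z_i$ are positive, then also $2\eta\le1/A(z)$.*

(Proof) Both matrices $I\pm\theta\Xi$ are positive definite, and

$$\eta=\min_{y\in\mathbb R^{N+1}}\{1-2y_0+y^\top(I+\theta\Xi)y\}.\tag{10}$$

Restrict $y$ to the coordinates $0$ and $i$. The corresponding block of $\theta\Xi$ is $b=\theta Q_i$ times a reflection whose first entry is $q_i$. Hence

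$$\eta\le1-\frac{1-bq_i}{1-b^2}\le\frac{q_i^2-b^2}{2(1-b^2)}=\frac{1-e^{-\ell_i}}2\le\frac{\ell_i}2.$$

For the second claim, put $P=\theta Q$ and $y_i=\omega_iq_i/s_i$ for $i\ge1$. Then

$$y^\top(I\pm\theta\Xi)y=y_0^2\pm P\Big(y_0+\sum_i\omega_i\Big)^2+\sum_i\frac{q_i^2\mp P}{s_i^2}\,\omega_i^2.\tag{11}$$

If $P<0$, taking $y_0=1$ and $\omega=0$ in (10) gives $\eta<0$, and we are done.

Let $P>0$. The assumption $z_i>0$ means that $q_i^2>P$. By (11), the objective in (10) is a positively weighted sum of the squares of

$$1-y_0,\qquad y_0+\sum_i\omega_i,\qquad-\omega_1,\ \dots,\ -\omega_N.$$

The only constraint on these numbers is that they add up to one. Therefore

$$\frac1\eta=1+\frac1P+\sum_i\frac{s_i^2}{q_i^2-P}.$$

Now take the lower signs in (11), with $y_0=1$ and $\omega_i=s_i^2/(q_i^2+P)$. Positivity gives $1/P\ge1+\sum_is_i^2/(q_i^2+P)$. Since

$$\frac{s_i^2}{q_i^2-P}+\frac{s_i^2}{q_i^2+P}=\frac2{z_i},$$

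we conclude that $1/\eta\ge2A(z)$. □

(Proof of Theorem 3) Let $x$ have independent uniformly distributed unit factors, and set $X=\mathbb E_x[xL_x(W)]$. By construction,

$$\mathbb E\|X\|_*\le1,\qquad\mathbb E\langle W,X\rangle=\lambda,\qquad\mathbb E\|X\|^2=\mathbb E_q[Q\,\mathcal K(q)].\tag{12}$$

Here the $q_i$ are independent, with densities $(1+o(1))\sqrt{M_i/(2\pi)}\,(1-q_i^2)^{(M_i-3)/2}$. The main task is to prove that

$$\mathbb E\|X\|^2\le(1+o(1))\lambda^2/D.\tag{13}$$

*Step 1: a global bound.* We claim that, for large $M$,

$$\mathcal K(q)\prod_i(1-q_i^2)^{(M_i-3)/2}\le Ce^{-cM\|q\|^2}.\tag{14}$$

By Lemma 1, the left side is at most $Ce^{\Psi/2}$, where $\Psi=2\theta\Lambda^2\eta-\sum_i(M_i-3)\ell_i$.

If all $z_i$ are positive, Lemma 2 and (3) give $2\Lambda^2\eta\le\sum_iM_i\ell_i$. Thus $\Psi\le-\sum_i((1-\theta)M_i-3)\ell_i$.

Suppose instead that $z_j\le0$. For $i\ne j$, we then have $|Q_i|\le|q_j|\le\theta|Q_j|<|q_i|$, so $z_i>0$. Moreover, $\theta\Lambda^2\ge\theta M\ge M_j$ and $2\eta\le\ell_j\le0$. Thus $\Psi\le-\sum_{i\ne j}(M_i-3)\ell_i$.

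In both cases, $\Psi\le-cM\max_i\ell_i$. An index $i$ with the largest $|q_i|$ has $|Q_i|\le|q_i|$, and hence $\ell_i\ge\log(1+(1-\theta^2)q_i^2)\ge c\|q\|^2$. This proves (14).

*Step 2: cancellation of signs.* Let $\bar q$ be $q$ with the sign of one coordinate changed. This replaces $\Xi$ with $-\Xi$, up to conjugation by a diagonal sign matrix that fixes coordinate $0$. So the prefactor in $\mathcal K$ is unchanged, and $\eta(\bar q)$ does not depend on which coordinate was chosen. It follows that $\eta(q)-\eta(\bar q)$ is odd in every $q_i$.

Conjugating $\Xi$ by ${\rm diag}(1,s_1,\dots,s_N)$ makes its entries polynomials in $q$. Thus $\eta$ is rational, with denominator $\det(I+\theta\Xi)\ge(1-\theta)^{N+1}$ on $[-1,1]^N$. Consequently,

$$\eta(q)-\eta(\bar q)=2\theta Q\chi(q)$$

with $\chi$ continuous on the closed cube. The zeroth column of $\Xi$ is $O(\|q\|^{N-1})$, so $\eta=\theta Q+O(\|q\|^{2N-2})$. Since $2N-2>N$, letting $q\to0$ along the diagonal gives $\chi(0)=1$.

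By symmetry and the mean value theorem,

$$\mathbb E\|X\|^2=\tfrac12\mathbb E_q\big[Q(\mathcal K(q)-\mathcal K(\bar q))\big]\le\lambda^2\,\mathbb E_q\big[Q^2|\chi(q)|\max\{\mathcal K(q),\mathcal K(\bar q)\}\big].$$

Substitute $q_i=\xi_i/\sqrt{M_i}$, so that $Q^2=\prod_i\xi_i^2/D$. For fixed $\xi$, the assumption $N\ge3$ gives $\Xi\to0$, $M_iQ_i^2\to0$ and $\Lambda^2\eta\to0$. Thus $\mathcal K\to1$ and $\chi\to1$, and the density of $\xi$ tends to the standard Gaussian density. By (14), dominated convergence applies and yields (13).

*Step 3: reconstruction of $W$.* By (12) and (13),

$$\mathbb E\Big\|W-\frac D\lambda X\Big\|^2=-D+\frac{D^2}{\lambda^2}\,\mathbb E\|X\|^2=o(D).$$

Using (1) for the remainder, we obtain

$$\mathbb E\|W\|_*\le\frac D\lambda+o\Big(\frac D{\sqrt{M_1}}\Big)=(1+o(1))\frac{D}{\theta\Lambda}.$$

The constant $\theta$ can be taken arbitrarily close to one. By (1), the nuclear norm is $\sqrt{D/M_1}$-Lipschitz, so $\|W\|_*\le(1+o(1))D/\Lambda$ whp. Proposition 2 and concentration give $\|W\|_{\rm sp}\le(1+o(1))\Lambda$ whp. The product of the two norms is at least $\|W\|^2=(1+o(1))D$, so both bounds are asymptotic equalities. □

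### 3.4 Phase Transition

We call a signal $U^*=\sum_{h=1}^{H^*}\gamma_h^*x_h^*$ *regular* if the following hold:

- $H^*$ is fixed.
- $\min_h\gamma_h^*/(\sigma_*\sqrt M)\to\infty$.
- In each mode, the matrix of the $H^*$ unit factors has smallest singular value bounded away from zero.

The zero signal counts as regular.

**Theorem 4** *Let $N\ge3$, and consider local empirical MAP, PB or VB. Assume that $\sigma\tau/(\sigma_*\Lambda)\to\rho\in(0,\infty)$ in the large-scale limit.*

*(a) If $\rho<1$, there is $c>0$ such that the following holds whp, simultaneously for all $U^*$ and all $H$. Every local empirical estimator with $\widehat H<H$ satisfies*

$$\|\widehat U-U^*\|^2\ge\big((1-\rho)^2-o(1)\big)\sigma_*^2D\qquad\text{and}\qquad\widehat H+H^*\ge cD/M.$$

*(b) If $\rho>1$ and $U^*$ is regular, then whp, for every $H\ge H^*$, there is a local empirical estimator with*

$$\widehat H=H^*\qquad\text{and}\qquad\|\widehat U-U^*\|^2=(H^*+o(1))\sigma_*^2M.$$

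The rank bound in (a) needs the following lemma, which allows arbitrarily ill-conditioned decompositions.

**Lemma 3** *For every $\varepsilon>0$, there is $c>0$ such that whp $\langle W,\Delta\rangle\le\varepsilon\sqrt D\|\Delta\|$ for all $\Delta$ of CP rank at most $cD/M$.*

(Proof) Normalize so that $\|\Delta\|^2=D$, and fix a large integer $K$. Form $\Delta'$ by setting the entries larger than $K$ in absolute value to zero, and rounding the others toward zero to multiples of $1/K$. Then $\|\Delta'\|^2\le D$.

Rounding changes $\langle W,\Delta\rangle$ by at most $\|W\|\sqrt D/K$. There are at most $D/K^2$ large entries. Whp, the energy of $W$ on every set of that size is at most

$$\big(1/K+\mathbb E[\xi^21_{\xi^2>K}]+o(1)\big)D,$$

where $\xi$ is standard Gaussian. For large $K$, we therefore have $\langle W,\Delta-\Delta'\rangle\le\varepsilon D/2$ uniformly in $\Delta$.

The tensor $\Delta'$ is determined by the signs of $(2K^2+1)D$ polynomials of degree $N$ in $d=M\lfloor cD/M\rfloor$ factor entries. By Proposition 3, it takes at most $e^{\varepsilon^2D/16}$ values if $c$ is small. Each value satisfies $\Pr(\langle W,\Delta'\rangle>\varepsilon D/2)\le e^{-\varepsilon^2D/8}$. A union bound completes the proof. □

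(Proof of Theorem 4) Rescale so that $\sigma_*=1$.

(a) Let $\Delta=\widehat U-U^*=W-R$. By (5), duality and Theorem 3,

$$\langle W,\Delta\rangle\ge\|W\|^2-\sigma\tau\|W\|_*=(1-\rho-o(1))D.\tag{15}$$

The Cauchy–Schwarz inequality gives the error bound. By (1) and (5), we also have $\|\Delta\|\le\|W\|+\|R\|\le C\sqrt D$. So (15) violates the inequality in Lemma 3 for $\varepsilon=(1-\rho)/(2C)$. Hence

$$\widehat H+H^*\ge{\rm rank}(\Delta)>cD/M.$$

All events used here depend on $W$ alone.

(b) Write $T_h^*=\gamma_h^*x_h^*$ and $\mathcal T_h=\mathcal T_{x_h^*}$. Let $\Pi$ be the orthogonal projection onto $\sum_h\mathcal T_h$. We use two geometric facts.

First,

$$\Big\|\sum_hZ_h\Big\|^2\ge c\sum_h\|Z_h\|^2\qquad(Z_h\in\mathcal T_h).\tag{16}$$

To see this, apply in each mode a linear map of bounded condition number that makes the true factors orthonormal. Since $N\ge3$, the images of the spaces $\mathcal T_h$ are mutually orthogonal. In particular, $\Pi$ has rank $H^*(M-N+1)$, and $\|\Pi W\|^2=(H^*+o(1))M$ whp.

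Second, the rank-one tensors within distance $O(\sqrt M)$ of $T_h^*$ are those of the form

$$T_h=(\gamma_h^*+s)\bigotimes_i\big(u_{hi}^*+y_i/\gamma_h^*\big),\qquad y_i\perp u_{hi}^*,\quad |s|,\|y_i\|=O(\sqrt M).$$

Expanding gives $T_h=T_h^*+Z_h+E_h$. Here $Z_h$ is an arbitrary element of $\mathcal T_h$ of norm $O(\sqrt M)$, and $\|E_h\|_*=O(M/\gamma_h^*)=o(\sqrt M)$.

Now minimize the profiled free energy

$$\Big\|V-\sum_{h\le H^*}T_h\Big\|^2+\sum_{h\le H^*}\big(\sigma^2\Phi(\|T_h\|/\sigma)-\|T_h\|^2\big)$$

over rank-one tensors with $\sum_h\|T_h-T_h^*\|^2\le KM$, where $K$ is a large constant. By (6), each penalty has derivative $O(M/\gamma_h^*)$ in $\|T_h\|$, so it varies by $o(M)$ on this set. Also, $|\langle W,E_h\rangle|\le\|W\|_{\rm sp}\|E_h\|_*=o(M)$. The objective thus equals

$$\text{const}+\Big\|\Pi W-\sum_hZ_h\Big\|^2+o(M)$$

uniformly on the set. By (16), if $K$ is large enough, a minimizer satisfies $\sum_hZ_h=\Pi W+o(\sqrt M)$ and lies in the interior. Each of its components is therefore a non-trivial local minimum, and the error is as claimed.

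The residual is $(I-\Pi)W$ up to $o(\sqrt M)$ in Frobenius norm. Jensen's inequality and Proposition 2 give $\mathbb E\|(I-\Pi)W\|_{\rm sp}\le\Lambda$. By concentration, $\|R\|_{\rm sp}\le(1+o(1))\Lambda<\sigma\tau$ whp. By Theorem 1, setting $T_h=0$ for $h>H^*$ satisfies Definition 1. □

**Corollary 1** *Let $N\ge3$, $\sigma=\sigma_*$ and $H^*=o(D/M)$. Consider VB, PB, or MAP under (9). In the large-scale limit, whp every local empirical estimator has*

$$\widehat H\ge\min\{H,\ cD/M\}.$$

*If moreover $\|U^*\|^2=O(\sigma_*^2D)$, then also $\widehat H\le CD/M$.*

(Proof) The ratio $\tau/\Lambda$ is continuous and scale invariant in $(M_1,\dots,M_N)$. Theorem 2, applied to $(\alpha_1,\dots,\alpha_N)$, gives $\rho<1$. The lower bound then follows from Theorem 4(a). The upper bound follows from (4) and $\langle V-\widehat U,\widehat U\rangle\le\|V\|^2/4$. □

Thus nothing is pruned when $H=o(D/M)$, even if the data are pure noise.

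## 4 PRACTICAL IMPLICATIONS

In this section, we discuss what the theory implies for local search and for the choice of the noise variance.

### 4.1 Local Search

The spectral norm of a tensor is hard to compute, so one might hope that the spurious solutions are too hidden to matter. The next theorem rules this out for PB and MAP. Its proof adapts the uniform Hessian argument of Subag (2021). The corresponding energy threshold for symmetric models is due to Auffinger et al. (2013).

**Theorem 5** *Let $N\ge3$ and $\sigma=\sigma_*$. Consider PB, or MAP under (9). There is $c>0$ such that the following holds whp in the large-scale limit, provided that $H^*+H\le cM$. For every $h$ and all values of the other components, every local maximizer of $\langle V_h,x\rangle$ is the direction of a non-trivial local minimum of $F_h$.*

(Proof) Take $\sigma_*=1$, so that $V_h=W+\Delta$ with ${\rm rank}(\Delta)\le cM$. By Theorem 2, we can fix $\varepsilon>0$ with $(1-5\varepsilon)\Gamma>\tau$ for large $M$. By Theorem 1, it suffices to show that every local maximum has value $\gamma\ge(1-5\varepsilon)\Gamma$.

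For $u=(u_1,\dots,u_N)$, let $B_u$ be the following symmetric operator on $\bigoplus_iu_i^\perp$, extended by zero to $\mathbb R^M$. Its diagonal blocks vanish. Its $(i,j)$ block is $W$ contracted with all $u_k$, $k\ne i,j$, and restricted to $u_i^\perp\times u_j^\perp$. For fixed $u$, the blocks with $i<j$ are independent standard Gaussian matrices. Let $f_u$ be the sum of the $k=\lfloor\delta M\rfloor$ largest eigenvalues of $B_u$.

The off-diagonal part of the first block row has size $(M_1-1)\times(M-M_1-N+1)$. By the Marčenko–Pastur law, its $k$ largest singular values exceed $(1-\varepsilon)\Gamma$ whp if $\delta$ is small. Test $B_u$ on the orthonormal vectors $(l_j,r_j)/\sqrt2$ formed from the corresponding singular pairs. The remaining blocks are independent of these vectors and have mean zero. Hence $\mathbb Ef_u\ge k(1-2\varepsilon)\Gamma$.

The function $f_u$ is $\sqrt{2k}$-Lipschitz in $W$, so

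$$\Pr\big(f_u<k(1-3\varepsilon)\Gamma\big)\le2e^{-k\varepsilon^2\Gamma^2/4},$$

where the exponent is of order $M^2$. A $1/M$-net of the product of spheres has $e^{O(M\log M)}$ points, and $u\mapsto B_u$ is $C\|W\|_{\rm sp}$-Lipschitz in operator norm. So whp $f_u\ge k(1-4\varepsilon)\Gamma$ for all $u$.

All eigenvalues of $B_u$ are at most $N\|W\|_{\rm sp}=O(\sqrt M)$. It follows that, for some $\delta'>0$ and all $u$, at least $\delta'M$ eigenvalues exceed $(1-5\varepsilon)\Gamma$.

Take $c<\delta'/N$. The span of the corresponding eigenvectors then contains a unit vector $y=(y_1,\dots,y_N)$ with each $y_i$ orthogonal to all mode-$i$ factors of $\Delta$. Move each $u_i$ along $(u_i+sy_i)/\|u_i+sy_i\|$. The second derivative of $\langle V_h,x\rangle$ at $s=0$ is $y^\top B_uy-\gamma$. At a local maximum it is non-positive, so $\gamma\ge(1-5\varepsilon)\Gamma$. □

In this regime, a pruned component can always be restored by a locally optimal rank-one fit to the residual. Any pruning seen in a run is thus due to the path taken by the search, and not to the absence of a local solution.

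### 4.2 Noise Variance Estimation

Mørup and Hansen (2009) and Nakajima and Sugiyama (2014) reported that empirical MAP estimates the noise variance unreliably, and the latter left its analysis open. For CP factorization with a signal of moderate energy, Theorem 3 gives a quantitative explanation.

**Corollary 2** *Let $N\ge3$, assume (9), and let $\|U^*\|^2=o(\sigma_*^2D)$. Put $\rho_0=\lim\tau^{\rm MAP}/\Lambda<1$. In the large-scale limit, the following holds whp. Every local empirical MAP estimator with $\widehat H<H$ whose noise variance satisfies the stationarity condition $\sigma^2=\|R\|^2/D>0$ has*

$$\sigma^2\le(\rho_0^2+o(1))\sigma_*^2.$$

*It also satisfies the conclusions of Theorem 4(a) with $\rho=\rho_0^2$.*

(Proof) By (4) and (5),

$$D\sigma^2=\|R\|^2\le\langle R,V\rangle\le\sigma\tau\sigma_*\|W\|_*+\sigma\sqrt D\,\|U^*\|.$$

Theorem 3 gives $\sigma\le(\rho_0+o(1))\sigma_*$. Hence $\|R\|_{\rm sp}\le(\rho_0^2+o(1))\sigma_*\Lambda$, which is all that the proof of Theorem 4(a) uses. □

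For third-order tensors with equal sides, $\rho_0^2\approx0.49$. Such an estimator therefore reports less than half of the true noise variance. The lower bound on its error rises from about 9% of the noise energy, when the variance is known, to about 26%.

### 4.3 Calibration

Theorem 4 also identifies the correction that is needed. The critical value of the assumed noise variance is $(\Lambda/\tau)^2\sigma_*^2$. It can be computed from (3) by an $N$-dimensional minimization, and using a larger value leaves the cost of an iteration unchanged. For MAP with equal sides, the critical factor $(\Lambda/\tau)^2$ is about $2.06$ for $N=3$ and $3.22$ for $N=4$. The corresponding factor for square matrices is exactly one.

## 5 CONCLUSION

In this paper, we analyzed the local solutions of empirical MAP, PB and VB in fully-observed CP factorization with Gaussian noise and proportionally growing sides. The spectral and the nuclear norms of the noise lead to the same critical threshold, which makes the transition all-or-nothing. With the true noise variance, the local rule that works for matrices falls on the failing side for VB and PB, and for MAP under (9).

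Our results concern the estimators of Definition 1. They do not describe the trajectory of a particular algorithm, and Theorem 4(b) asserts the existence of a good estimator, not its uniqueness or efficient computation. They also do not cover missing entries, or the Tucker model used in the experiments of Nakajima and Sugiyama (2014).
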